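\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\allowdisplaybreaks

\begin{document}

\title{Multilevel Diversity Coding with Secure Regeneration:
A Short Converse for the MBR Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shao, Liu, Tian and Shen proved that separate coding attains the
minimum-bandwidth-regenerating (MBR) point of multilevel diversity coding with
secure regeneration, in which repair is exact and an eavesdropper sees all the
repair data of $\ell$ nodes. A short proof of their two outer bounds is given,
for all parameters. It consists of a one-paragraph entropy lemma, one
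telescoping sum, and one chain-rule expansion of the content of a node. The
slack in the telescoping sum turns out to control the storage capacity, so both
bounds come from the same calculation. The second bound is obtained in a
sharper form.
\end{abstract}

\section{Introduction}\label{sec:intro}

A distributed storage system has to deliver its data when only some of its
nodes respond, and it has to rebuild the nodes that fail. Regenerating codes
\cite{Dimakis} model both tasks. A file is spread over $n$ nodes of capacity
$\alpha$, any $k$ of which suffice to read it, and a lost node is rebuilt from
$\beta$ units of data sent by each of any $d$ helpers. We consider exact repair
throughout. The end of the tradeoff between $\alpha$ and $\beta$ at which
$\beta$ is smallest is the \emph{minimum-bandwidth-regenerating (MBR)} point,
and it is attained by product-matrix codes \cite{RSK}.

Two variants of the model are relevant here. In \emph{multilevel diversity
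coding with regeneration (MDC-R)}, due to Tian and Liu \cite{TL}, there are $d$
files, and the $j$th must be readable from any $j$ nodes. Encoding each file on
its own, known as \emph{separate coding}, is suboptimal in general \cite{TL},
but Shao, Liu and Tian \cite{SLT} proved that it loses nothing at the MBR
point. In a \emph{secure regenerating code (SRC)} \cite{Pawar,SRK,SRC}, a
single file must be hidden from an eavesdropper who sees the repair data of
$\ell$ nodes.

Shao, Liu, Tian and Shen \cite{SLTS} combined the two variants into
\emph{multilevel diversity coding with secure regeneration (MDC-SR)}. They
proved two outer bounds which show that separate coding still attains the MBR
point. Their proof, like that of \cite{SLT}, is built on an exchange lemma,
obtained by cutting the helpers into blocks, running an induction over the
blocks, and applying Han's inequality \cite{Han} to the remainder. Two cases of
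the lemma then drive two recursions, which are joined through a third estimate.
A sequel \cite{SLTS2} adds a second exchange lemma in order to treat
eavesdroppers who see only the stored data of some of the compromised nodes.
These are the only earlier proofs that we know of.

This paper gives a short proof of the theorem of \cite{SLTS}, with a sharper
second bound. There are two simplifications.
\begin{itemize}
\item Only one case of the exchange lemma is needed, and it has a direct proof
without blocks or induction. When the helpers are listed in the right order, it
reduces to the fact that the last terms of a nonincreasing sequence have mean
at most the overall mean.
\item Only one recursion is needed. The telescoping sum that bounds $\beta$
leaves a nonnegative slack $\Delta$, and the chain rule shows that the same
$\Delta$ limits the saving in $\alpha$. Eliminating $\Delta$ gives the second
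bound.
\end{itemize}
The rest of the framework is inherited. We take symmetrization from
\cite{Tian}, and the collections of repair data and the normalized entropies
that we telescope from \cite{SLT,SLTS}. Peeling off the messages one at a time
goes back to Roche, Yeung and Hau \cite{RYH}. Our converse invokes no result
from these papers and uses only the basic properties of entropy. For
achievability we quote the codes of Shah, Rashmi and Kumar \cite{SRK}, as is
done in \cite{SLTS}.

Section~\ref{sec:model} sets up the problem, Section~\ref{sec:main} states the
results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:con} closes
with some remarks.

\emph{Notation.} Random variables are set in sans-serif type. We write $[s:t]$
for the set of integers $i$ with $s\le i\le t$, which is empty if $s>t$. We say
that $\sX$ \emph{determines} $\sZ$ if $H(\sZ|\sX)=0$.

\section{The MDC-SR Problem}\label{sec:model}

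Fix integers $0\le\ell<d<n$. The messages $\sM_1,\ldots,\sM_d$ and a key
$\mathsf K$ are mutually independent, and each is uniform on a finite set. The
message sizes $B_j:=H(\sM_j)$ are not all zero, and $B_j=0$ for $j\le\ell$.

In a code, node $i\in[1:n]$ stores a function $\sW_i$ of the messages and the
key, which takes at most $2^\alpha$ values. To repair node $j$ from a group
$\mathcal B\subseteq[1:n]\setminus\{j\}$ of $d$ helpers, each $i\in\mathcal B$
sends a function $\sS^{\mathcal B}_{i\to j}$ of $\sW_i$, which takes at most
$2^\beta$ values. There are three requirements:
\begin{itemize}
\item \emph{message recovery:} for $j\in[\ell+1:d]$, the contents of any $j$
nodes determine $\sM_j$;
\item \emph{node regeneration:} for all $j$ and $\mathcal B$, the data
$(\sS^{\mathcal B}_{i\to j}:i\in\mathcal B)$ determine $\sW_j$;
\item \emph{repair secrecy:} the data sent to any $\ell$ nodes, under all
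repair groups, are jointly independent of $(\sM_1,\ldots,\sM_d)$.
\end{itemize}
A bar denotes division by $\sum_jB_j$. The region $\mathcal R_{n,d,\ell}$ is
the closure of the set of tuples
$(\bar B_{\ell+1},\ldots,\bar B_d,\bar\alpha,\bar\beta)$ that arise from such
codes. For given normalized message sizes, the \emph{MBR point} is found by
minimizing first $\bar\beta$ and then $\bar\alpha$ over this region. The MDC-R
problem is the case $\ell=0$, and the $(n,k,d,\ell)$ SRC problem is the case
$\bar B_k=1$.

For $j\in[\ell+1:d]$ let
\begin{equation*}
T_j:=\sum_{t=\ell+1}^{j}(d+1-t),
\end{equation*}
which is denoted by $T_{d,j,\ell}$ in \cite{SLTS}, and put
\begin{equation*}
R:=\sum_{j=\ell+1}^d\frac{B_j}{T_j},\qquad
\bar R:=\sum_{j=\ell+1}^d\frac{\bar B_j}{T_j}.
\end{equation*}

Shah, Rashmi and Kumar \cite{SRK} constructed, for every $j\in[\ell+1:d]$ and
over any sufficiently large finite field, an $(n,j,d,\ell)$ SRC with $T_j$
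message symbols, $d$ stored symbols per node, and one repair symbol per helper.
Separate coding runs $c_j$ copies of this code for each $j$, with independent
keys. The copies are independent, so secrecy holds for all of them jointly.
Measured in symbols, $B_j=c_jT_j$, $\beta=\sum_jc_j=R$ and $\alpha=dR$. Every
rational tuple of normalized message sizes arises in this way. Taking the
closure gives
\begin{equation}
(\bar B_{\ell+1},\ldots,\bar B_d,\,d\bar R,\,\bar R)\in\mathcal R_{n,d,\ell}
\label{eq:ach}
\end{equation}
for all normalized message sizes.

\section{Main Results}\label{sec:main}

\begin{thm}\label{thm:main}
Let $0\le\ell<d<n$. Every tuple in $\mathcal R_{n,d,\ell}$ satisfies
\begin{align}
\bar\beta&\ge\bar R,\label{eq:first}\\
\bar\alpha+(C-d)\bar\beta&\ge C\bar R
\qquad\text{for all } C\ge\max\{d,T_d\}.\label{eq:second}
\end{align}
In particular,
\begin{equation}
\bar\alpha+\bigl(d(d-\ell)-\ell\bigr)\bar\beta\ge(d-\ell)(d+1)\bar R.
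\label{eq:orig}
\end{equation}
The MBR point is $(d\bar R,\bar R)$, and separate coding attains it.
\end{thm}

The bounds \eqref{eq:first} and \eqref{eq:orig}, together with the statement
about the MBR point, make up \cite[Theorem~1]{SLTS}. Taking $\bar B_k=1$
recovers their corollary that $(d/T_k,1/T_k)$ is the MBR point of the
$(n,k,d,\ell)$ SRC problem.

Since $T_d=(d-\ell)(d-\ell+1)/2$, the choice $C=d$ is allowed when $\ell$ is
close to $d$. In that case \eqref{eq:ach}--\eqref{eq:second} describe the whole
region.

\begin{coro}\label{coro}
If $(d-\ell)(d-\ell+1)\le2d$, then for any normalized message sizes the pairs
$(\bar\alpha,\bar\beta)$ in the region are exactly those with
$\bar\alpha\ge d\bar R$ and $\bar\beta\ge\bar R$.
\end{coro}

For a single message $\sM_k$ and $\ell\ge1$, this conclusion is already known
under the weaker condition $T_k\le d+\sqrt{d\ell}$ \cite[Theorem~1]{SRC}.

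In the presence of \eqref{eq:first}, the bound \eqref{eq:second} becomes
stronger as $C$ decreases. The value obtained in \cite{SLTS} is
$C=(d-\ell)(d+1)$. The value $C=d(d+1)/2$ was obtained in \cite{SLT} for
$\ell=0$ and in \cite[Eq.~(10)]{SLTS2} for all $\ell$. Our value
$\max\{d,T_d\}$ is always smaller than the former. It equals the latter for
$\ell=0$ and is smaller for $\ell\ge1$. For the $(7,6,6,1)$ SRC problem, for
instance, \eqref{eq:second} gives $\bar\alpha+9\bar\beta\ge1$, whereas
\eqref{eq:orig} reads $\bar\alpha+29\bar\beta\ge7/3$.

\section{Proof of the Main Results}\label{sec:proof}

Fix a code that meets the three requirements. We begin with two standard
reductions and the definitions used in the proof.

\begin{itemize}
\item[1)] \emph{Reduction to $d+1$ nodes.} The first $d+1$ nodes, with the
repairs that take place among them, still meet all three requirements. We
therefore assume $n=d+1$. Each node now has a single repair group, so we write
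$\sS_{i\to j}$ without a superscript. We also write
$\sS_{\mathcal A\to j}:=(\sS_{i\to j}:i\in\mathcal A)$ and
$\sS_{\to j}:=(\sS_{i\to j}:i\ne j)$.

\item[2)] \emph{Symmetry.} Relabel the nodes by a uniformly random permutation,
independent of the messages and the key, and let every entropy below be
conditioned on this permutation. Each entropy is then an average over all
labelings, so it does not change when the node indices in it are permuted. The
functional dependencies, the secrecy requirement, and the bounds
$H(\sW_i)\le\alpha$ and $H(\sS_{i\to j})\le\beta$ hold for each labeling, and
hence remain valid.

\item[3)] \emph{Two sequences of entropies.} For $m\in[0:d]$ let
\begin{equation*}
\sU^{(m)}:=(\sS_{\to1},\ldots,\sS_{\to m}),\qquad
\sM^{(m)}:=(\sM_1,\ldots,\sM_m),
\end{equation*}
and for $m\in[1:d]$ let
\begin{equation*}
a_m:=H(\sS_{\to m}\,|\,\sU^{(m-1)}),\qquad
b_m:=H(\sS_{\to m}\,|\,\sU^{(m-1)},\sW_n).
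\end{equation*}
Thus $a_m$ is the new information in the $m$th repair, and $b_m$ is the part of
it that is also new to node $n$.
\end{itemize}

Node regeneration and message recovery will be used through the following fact.
\begin{itemize}
\item[(D)] For $m\in[1:d]$, the collection $\sU^{(m)}$ determines the contents
of the $m$ nodes $[1:m]$, and $(\sU^{(m-1)},\sW_n)$ determines the contents of
the $m$ nodes $[1:m-1]\cup\{n\}$. Hence each of the two collections determines
$\sM^{(m)}$ and all the repair data sent by its $m$ nodes.
\end{itemize}
In particular $b_d=0$, because the helpers of node $d$ are
$[1:d-1]\cup\{n\}$. Also, for $m\in[1:d-1]$,
\begin{equation}
b_m=H(\sS_{\to m+1}\,|\,\sU^{(m-1)},\sW_m)\ge a_{m+1}.\label{eq:ab}
\end{equation}
The equality uses a permutation that fixes $1,\ldots,m-1$ and maps $(m,n)$ to
$(m+1,m)$. The inequality holds because $\sU^{(m)}$ determines
$(\sU^{(m-1)},\sW_m)$.

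\subsection{A Technical Lemma}

Up to relabeling, the next inequality is the case $(i,i')=(1,0)$ of the
exchange lemma of \cite{SLTS}, which first appeared as \cite[Lemma~5]{SLT}. We
prove it directly, using the textbook observation that the chain-rule terms of
a stationary sequence are nonincreasing \cite[Ch.~4]{CT}. The middle of the
proof amounts to the conditional form of Han's inequality \cite{Han} for
exchangeable variables.

\begin{lemma}\label{lem}
For $1\le j\le m\le d$,
\begin{equation*}
(d+1-j)\,b_m\le(d-m)\,H(\sS_{\to j}\,|\,\sU^{(j-1)},\sM^{(m)}).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Put $r:=d+1-j$ and $\sZ:=(\sU^{(j-1)},\sM^{(m)})$. Permuting the nodes in
$[j:n]$ leaves the collection $\sZ$ unchanged. Let $\sX_1,\ldots,\sX_r$ be the
data sent to node $m$ by the $r$ nodes of $[j:n]\setminus\{m\}$, listed so that
the $d-m$ senders in $[m+1:d]$ come last. Let
$h_t:=H(\sX_t|\sX_1,\ldots,\sX_{t-1},\sZ)$. For $t<r$, swapping the senders of
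$\sX_t$ and $\sX_{t+1}$ gives
$h_t=H(\sX_{t+1}|\sX_1,\ldots,\sX_{t-1},\sZ)\ge h_{t+1}$. Therefore
\begin{align*}
b_m&\stackrel{(a)}{=}H(\sS_{[m+1:d]\to m}\,|\,\sU^{(m-1)},\sW_n)\\
&\stackrel{(b)}{\le}H(\sS_{[m+1:d]\to m}\,|\,\sS_{[j:m-1]\cup\{n\}\to m},\sZ)\\
&\stackrel{(c)}{\le}\frac{d-m}{r}\,(h_1+\cdots+h_r)\\
&\stackrel{(d)}{\le}\frac{d-m}{r}\,H(\sS_{\to m}|\sZ)
\stackrel{(e)}{=}\frac{d-m}{r}\,H(\sS_{\to j}|\sZ).
\end{align*}
Steps $(a)$ and $(b)$ hold because $(\sU^{(m-1)},\sW_n)$ determines $\sZ$ and
$\sS_{[1:m-1]\cup\{n\}\to m}$, by (D). In $(c)$, the chain rule shows that the
left side is the sum of the last $d-m$ terms of the nonincreasing sequence
$h_1,\ldots,h_r$. Step $(d)$ holds because
$h_1+\cdots+h_r=H(\sX_1,\ldots,\sX_r|\sZ)$, and $(e)$ swaps the nodes $j$
and $m$.
\end{IEEEproof}

\subsection{The Proof}

We compare $R$, $\alpha$ and $\beta$ with the two quantities
\begin{equation*}
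\rho:=\frac{a_{\ell+1}}{d-\ell},\qquad
\Delta:=\sum_{m=\ell+1}^{d-1}(b_m-a_{m+1}).
\end{equation*}
By \eqref{eq:ab}, every term of $\Delta$ is nonnegative.

\begin{prop}\label{prop:msg}
$\rho\ge R+\Delta/T_d$.
\end{prop}

\begin{IEEEproof}
For $m\in[\ell+1:d]$ let $x_m:=H(\sU^{(m)}|\sU^{(\ell)},\sM^{(m)})$. The
messages $\sM^{(m)}$ are determined by $\sU^{(m)}$, and by repair secrecy they
are independent of $\sU^{(\ell)}$. Hence
\begin{equation}
x_m=H(\sU^{(m)}|\sU^{(\ell)})-H(\sM^{(m)})=\sum_{j=\ell+1}^m(a_j-B_j).
\label{eq:x}
\end{equation}
Summing Lemma~\ref{lem} over $j\in[\ell+1:m]$ and using the chain rule gives
\begin{equation}
T_m\,b_m\le(d-m)\,x_m.\label{eq:bx}
\end{equation}
So for $m\in[\ell+1:d-1]$,
\begin{equation*}
\frac{x_{m+1}+B_{m+1}+(b_m-a_{m+1})}{T_{m+1}}
\stackrel{(a)}{=}\frac{x_m+b_m}{T_{m+1}}
\stackrel{(b)}{\le}\frac{x_m}{T_m},
\end{equation*}
where $(a)$ uses \eqref{eq:x}, and $(b)$ uses \eqref{eq:bx} and
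$T_{m+1}=T_m+d-m$. When we sum over $m$, the terms $x_m/T_m$ telescope. Since
$x_d\ge0$ and $T_{m+1}\le T_d$, we obtain
\begin{equation*}
\sum_{j=\ell+2}^d\frac{B_j}{T_j}+\frac{\Delta}{T_d}
\le\frac{x_{\ell+1}}{T_{\ell+1}}
=\rho-\frac{B_{\ell+1}}{T_{\ell+1}}.
\end{equation*}
The equality uses \eqref{eq:x} and $T_{\ell+1}=d-\ell$. Rearranging proves the
claim.
\end{IEEEproof}

\begin{prop}\label{prop:res}
$\beta\ge\rho$ and $\alpha\ge d\rho-\Delta$.
\end{prop}

\begin{IEEEproof}
For $m\in[1:d]$ let $\rho_m:=a_m/(d+1-m)$, so that $\rho=\rho_{\ell+1}$. Take
$j=m$ in Lemma~\ref{lem} and drop the conditioning on $\sM^{(m)}$. This gives
\begin{equation}
b_m\le(d-m)\rho_m=a_m-\rho_m.\label{eq:diag}
\end{equation}
Together with \eqref{eq:ab}, this shows that $\rho_{m+1}\le\rho_m$ for $m<d$.
Hence $\rho\le\rho_1=H(\sS_{\to1})/d\le\beta$. Next,
\begin{align*}
\alpha\ge I(\sW_n;\sU^{(d)})
&\stackrel{(a)}{=}\sum_{m=1}^d(a_m-b_m)\\
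&\stackrel{(b)}{=}\sum_{m=1}^{\ell}(a_m-b_m)+a_{\ell+1}-\Delta\\
&\stackrel{(c)}{\ge}\ell\rho+(d-\ell)\rho-\Delta=d\rho-\Delta,
\end{align*}
where $(a)$ is the chain rule for mutual information, $(b)$ regroups the terms
with $m>\ell$ and uses $b_d=0$, and $(c)$ holds because \eqref{eq:diag} gives
$a_m-b_m\ge\rho_m\ge\rho$ for $m\le\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The two propositions give $\beta\ge\rho\ge R$. For $C\ge\max\{d,T_d\}$ they
also give
\begin{equation*}
\alpha+(C-d)\beta\;\ge\;C\rho-\Delta
\;\ge\;CR+\Bigl(\frac{C}{T_d}-1\Bigr)\Delta\;\ge\;CR.
\end{equation*}
Dividing by $\sum_jB_j$ and passing to the closure proves \eqref{eq:first} and
\eqref{eq:second}.

The bound \eqref{eq:orig} is the case $C=(d-\ell)(d+1)$. This value exceeds
$d$, and it exceeds $T_d$ because $T_d$ is a sum of $d-\ell$ terms that are
each at most $d$.

Finally, \eqref{eq:first} rules out $\bar\beta<\bar R$, and at
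$\bar\beta=\bar R$ the bound \eqref{eq:second} forces $\bar\alpha\ge d\bar R$.
By \eqref{eq:ach}, separate coding attains $(d\bar R,\bar R)$, which is
therefore the MBR point.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:con}

The proof shows why mixing the messages cannot help at the MBR point. A code
can store less than $d\rho$ per node only by making $\Delta$ positive, and
Proposition~\ref{prop:msg} then forces its bandwidth to exceed $R$ by at least
$\Delta/T_d$. Secrecy is used only once, in \eqref{eq:x}.

The slope in \eqref{eq:second} is not optimal in general. For the $(7,6,6,1)$
SRC problem, the sloped edge at the MBR point lies on the line
$7\bar\alpha+3\bar\beta=3$ \cite{SRC}. We have not determined the optimal slope
for general parameters, and we have not treated the weaker eavesdroppers
of \cite{SLTS2}.

\end{document}
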